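# Polynomial-Size Robust Chinese Remaindering up to the Uniqueness Bound Is Equivalent to Inverting All Injective Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robust multidimensional Chinese remainder theorem (MD-CRT) gives a closed-form reconstruction from erroneous remainders when the errors are small relative to the greatest common left divisors of paired moduli. Reconstruction remains possible below a bound $d/4$ that depends on all $L$ moduli jointly and can be far larger. We ask how much of this bound is reached by polynomial-size circuits, with unlimited precomputation on the moduli. For any $D\times D$ moduli, max-norm errors of order $d/\sqrt{DL\log(DL)}$ can be handled. Our main result is a converse. For each fixed $D$, polynomial-size reconstruction for all moduli and all error bounds below $d/(4L^{1/100})$ exists if and only if injective Boolean circuits have polynomial-size inverses. The same holds with $d/4$. Hence, unless factoring has polynomial-size circuits, the worst-case loss in robustness is polynomial in $L$. For fixed $D\ge2$, the equivalence already holds for moduli with entries polynomial in $L$, and also for errors of size one when $d$ exceeds any prescribed constant. For diagonal moduli, the latter case is solvable in polynomial time.

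## I. Introduction

The robust Chinese remainder theorem (CRT) recovers a large number, up to a small error, from remainders that all contain small errors. Much of its development has aimed at removing restrictions on the moduli while keeping a closed-form algorithm. General scalar moduli were treated in [3], a special class of matrix moduli in [2], and arbitrary matrix moduli by Xiao, Huo, and Xia [1]. The algorithm of [1] rounds the difference of two remainders to the lattice of their greatest common left divisor (gcld). Multi-stage algorithms [3], [4] improve on such pairwise rounding by grouping the moduli.

These algorithms give sufficient error bounds. Exact bounds for scalar moduli are described in [5], [6] through distances between remainder vectors, but such a description does not supply a fast algorithm. The gap can be large: in Example 1 below, the bound of [1] allows no error, although errors of size two can be corrected. This leaves a basic question. Does every set of moduli have a closed-form reconstruction that attains, or approaches, the robustness that the moduli really have?

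NP-hardness would not settle this question. In applications the moduli are fixed sampling matrices, and a closed form may use any quantities computed from them in advance, however long that takes. We therefore allow every Boolean circuit of polynomial size that depends arbitrarily on the moduli.

In this paper, we show that the question is equivalent to a standard question of complexity theory: can every injective circuit be inverted by a circuit of polynomial size? Let $d/4$ be the uniqueness bound defined in Section IV. We prove the following.

- For all moduli, polynomial-size circuits handle errors up to $d/(24\sqrt{n\ln 2n})$, where $n=D(L-1)$ (Theorem 1).
- For fixed $D\ge2$, handling all error bounds below $d/4$ is equivalent to inverting all injective circuits. So is handling error bounds below $d/(4L^{1/100})$, or just errors of size one when $d$ exceeds a constant, even if the moduli have entries polynomial in $L$ (Theorem 2).
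- For diagonal moduli, any fixed error bound below $d/4$ is handled in polynomial time (Theorem 3). With large moduli and large errors, the equivalence holds for scalar moduli as well (Theorem 4).

In particular, there are explicit $2\times2$ moduli for which any polynomial-size robust reconstruction, far below the uniqueness bound, would factor products of two primes. The hardness results concern specially constructed moduli as $L\to\infty$. They do not restrict systems with few moduli or with moduli designed for easy decoding.

The closest earlier results concern bounded distance decoding (BDD) of lattices. Hardness with precomputation was proved in [7], [8] at or beyond half the minimum distance. Kudria and Luo [9] proved NP-hardness far below that radius, for lattices given as part of the input. We need both features together, a fixed lattice and a small radius, and the lattice must come from remainders in a fixed dimension.

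Several ideas are borrowed. Theorem 1 applies the periodic Gaussian method of [10], [7], [11]. Tables of signed local assignments come from the super-assignments used by Dinur [13], and Lemma 3 is a flat-extension argument for Sherali–Adams tables. Constraining sparse tables by Reed–Solomon power sums, and analyzing them by Hankel determinants, is an idea from the closest vector reduction [14].

Section II collects the preliminaries, and Section III recalls previous results. Section IV proves the results for general matrix moduli. Section V treats diagonal and scalar moduli, and Section VI concludes.

*Notations:* Vectors and matrices are boldfaced. The norm $\|\cdot\|$ is the $\ell_\infty$ norm. For fixed $D$, another norm changes the error bounds by constant factors only. The $k$-th unit vector is $\mathbf u_k$, the unit mass at $y$ is $\delta_y$, and $\lfloor\cdot\rceil$ is element-wise rounding. We use $0^0=1$.

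## II. Preliminaries

1) *Lattices and remainders:* For a nonsingular $\mathbf M\in\mathbb Z^{D\times D}$, put $\mathcal L(\mathbf M)=\mathbf M\mathbb Z^D$ and $\mathcal N(\mathbf M)=\mathbf M[0,1)^D\cap\mathbb Z^D$. The remainder $\langle\mathbf m\rangle_{\mathbf M}$ is the element of $\mathcal N(\mathbf M)$ congruent to $\mathbf m$ modulo $\mathcal L(\mathbf M)$. The minimum distance of a lattice $\Lambda$ is $\lambda_\Lambda$.

2) *Moduli and range:* Let $\mathbf M_1,\dots,\mathbf M_L$, $L\ge2$, be nonsingular integer matrices of total bit length $\ell$. A gcld $\mathbf M_{ij}$ generates $\mathcal L(\mathbf M_i)+\mathcal L(\mathbf M_j)$. The least common right multiple $\mathbf R$, taken in Hermite form, generates $\bigcap_i\mathcal L(\mathbf M_i)$. As in [1], the range is
$$\mathcal A=\{\mathbf m\in\mathbb Z^D:\lfloor\mathbf M_1^{-1}\mathbf m\rfloor\in\mathcal N(\mathbf M_1^{-1}\mathbf R)\}.$$
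It is a complete residue system modulo $\mathbf R$.

3) *Robust reconstruction:* Let $\tau\ge1$ be an integer. For $\mathbf m\in\mathcal A$, write $\mathbf m=\mathbf M_i\mathbf n_i+\mathbf r_i$ with $\mathbf r_i=\langle\mathbf m\rangle_{\mathbf M_i}$. One observes
$$\tilde{\mathbf r}_i=\mathbf r_i+\triangle\mathbf r_i\in\mathcal N(\mathbf M_i),\qquad\|\triangle\mathbf r_i\|\le\tau .$$
A *$\tau$-robust reconstruction* maps every such observation to an integer vector $\tilde{\mathbf m}$ with $\|\tilde{\mathbf m}-\mathbf m\|\le\tau$.

4) *Efficiency:* A class of moduli and error bounds *admits efficient reconstruction* if every member has a $\tau$-robust reconstruction computed by a Boolean circuit whose size is bounded by one polynomial in $\ell$.

5) *Inversion:* We write INV for the following statement. There is a polynomial $p$ such that, for every circuit of size $s$ computing an injective function $f$, some circuit of size $p(s)$ maps $f(x)$ to $x$ for all $x$. Size counts inputs, gates, and outputs.

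INV denies the existence of injective one-way functions in the worst-case, nonuniform sense (compare [16]). It also covers functions that are injective on a set recognized by a small circuit: output $(1,f(x))$ on the set and $(0,x)$ elsewhere, padded to equal length. Since primality is decidable in polynomial time [18], INV gives polynomial-size circuits that factor all products of two primes. INV is therefore expected to be false.

6) *Transference* [12]: If $\Lambda\subset\mathbb R^n$ is a full-rank lattice of Euclidean minimum distance at least $\lambda$, then its dual $\Lambda^*$ contains $n$ independent vectors of Euclidean length at most $n/\lambda$.

7) *Points on curves:* An irreducible polynomial in $\mathbb F_q[X,Y]$ of total degree at most $h$ has at most $q+1+h^2\sqrt q$ zeros in $\mathbb F_q^2$. If it is absolutely irreducible, this follows from Weil's bound for possibly singular curves [15]. Otherwise every such zero lies on two distinct conjugate components, and Bézout's theorem gives at most $h^2$ zeros.

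8) *Coprime integers* [19]: If an integer has $r\ge2$ prime factors, then any $C(r\log r)^2$ consecutive integers include one coprime to it. Here $C$ is absolute.

## III. Previous Results on Robust MD-CRT and Lattice Decoding

**Proposition 1 ([1]).** *Let $\mathbf m\in\mathcal A$. Then $\mathbf M_1\mathbf n_1$ is the unique vector of $\mathcal N(\mathbf R)$ congruent to $\mathbf r_i-\mathbf r_1$ modulo $\mathbf M_i$ for all $i$. If $\tau<\min_{i\ge2}\lambda_{\mathcal L(\mathbf M_{1i})}/4$, then $\mathbf r_i-\mathbf r_1$ is the point of $\mathcal L(\mathbf M_{1i})$ closest to $\tilde{\mathbf r}_i-\tilde{\mathbf r}_1$.*

The congruences are solved in polynomial time, and $\mathbf M_1\mathbf n_1+\tilde{\mathbf r}_1$ is within $\tau$ of $\mathbf m$. Thus it always suffices to find the differences $\mathbf r_i-\mathbf r_1$. With the best choice of reference modulus, the condition of [1] is
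$$\tau<\tfrac14\max_i\min_{j\ne i}\lambda_{\mathcal L(\mathbf M_{ij})}.\tag{1}$$

In BDD with relative radius $\alpha$, a point within $\alpha\lambda_\Lambda$ of a rank-$n$ lattice $\Lambda$ is given, and a lattice point within that distance must be found. In the $\ell_\infty$ norm, BDD with precomputation and $\alpha=1/2$ has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ [8]. Without precomputation, it is NP-hard under randomized reductions for $\alpha=n^{-\epsilon}$ and some $\epsilon>0$ [9]. Our proofs do not use these two theorems.

## IV. Efficient Robust MD-CRT for General Moduli

### A. The uniqueness bound and a general algorithm

Call $(\mathbf c_1,\dots,\mathbf c_L)$ *consistent* if some $\mathbf x\in\mathbb Z^D$ satisfies $\mathbf x\equiv\mathbf c_i \bmod\mathbf M_i$ for all $i$. The consistent tuples form a group that contains the constant tuples. The *diameter* of a tuple is $\max_{i,j}\|\mathbf c_i-\mathbf c_j\|$. Define
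$$d=\text{the least diameter of a nonconstant consistent tuple}.$$
This is a full-range matrix counterpart of the distance in [5]. Note that $d\le|\det\mathbf M_1|$. Put $n=D(L-1)$ and
$$\Lambda=\{(\mathbf c_i-\mathbf c_1)_{i=2}^L:(\mathbf c_i)\text{ consistent}\}\subseteq\mathbb Z^n .$$
This lattice contains $\prod_{i\ge2}\mathcal L(\mathbf M_i)$, and $\lambda_\Lambda\ge d/2$. An observation gives
$$\mathbf y=\mathbf v+\mathbf e,\tag{2}$$
where $\mathbf y=(\tilde{\mathbf r}_i-\tilde{\mathbf r}_1)_i$, $\mathbf v=(\mathbf r_i-\mathbf r_1)_i\in\Lambda$, and $\mathbf e=(\triangle\mathbf r_i-\triangle\mathbf r_1)_i$.

**Lemma 1.** *The number $d/4$ is at least the right side of (1). If $\tau<d/4$, a $\tau$-robust reconstruction exists. If INV holds, the class of all moduli with $\tau<d/4$ admits efficient reconstruction.*

*Proof:* In a nonconstant consistent tuple, every $i$ has a $j$ with $\mathbf 0\ne\mathbf c_i-\mathbf c_j\in\mathcal L(\mathbf M_{ij})$. This gives the first claim.

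Let $\mathcal E$ be the set of $\mathbf e\in\mathbb Z^n$ for which the tuple $(\mathbf 0,\mathbf e)$ has diameter at most $2\tau$. Let $\mathbf B$ be the Hermite basis of $\Lambda$. Two elements of $\mathcal E$ that are congruent modulo $\Lambda$ differ by a consistent tuple of diameter at most $4\tau<d$, so they are equal. Hence $\mathbf e\mapsto\langle\mathbf e\rangle_{\mathbf B}$ is injective on $\mathcal E$. Its inverse, applied to $\langle\mathbf y\rangle_{\mathbf B}$, gives $\mathbf e$ and then $\mathbf v$, and Proposition 1 applies. Both the map and membership in $\mathcal E$ have polynomial-size circuits. Under INV, so does the inverse. ∎

**Theorem 1.** *The class of all moduli, of all dimensions, with*
$$\tau\le\frac{d}{24\sqrt{n\ln 2n}},\qquad n=D(L-1),$$
*admits efficient reconstruction.*

*Proof:* Put $\sigma=d/(12\sqrt{\ln2n})$, so that $\|\mathbf e\|_2\le\sigma$ and $2\sigma\le d/4$. Let $\rho(\mathbf x)=\exp(-\pi\|\mathbf x\|_2^2/\sigma^2)$, extended to sets by summation. Poisson summation gives
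$$\psi(\mathbf x):=\rho(\Lambda+\mathbf x)/\rho(\Lambda)=\mathbb E\cos(2\pi\mathbf w^T\mathbf x)\le1,$$
where $\mathbf w\in\Lambda^*$ has probability proportional to $\exp(-\pi\sigma^2\|\mathbf w\|_2^2)$.

If $x(k)\ge b>0$, then $\rho(\mathbf x)\le e^{-\pi b^2/\sigma^2}\rho(\mathbf x-b\mathbf u_k)$. Take $b=d/4$ and sum over a coset, over $k$, and over both signs. The points of norm at least $d/4$ in any coset then have total weight at most $(2n)^{1-9\pi}\rho(\Lambda)\le\eta\rho(\Lambda)$, where $\eta=e^{-4\pi}/(2n)^2$. In particular, $1-\eta\le1/\rho(\Lambda)\le1$. Since $\lambda_\Lambda\ge d/2$, it follows that
$$|\psi(\mathbf x)-\rho(\mathbf x)|\le\eta\quad\text{whenever }\|\mathbf x\|\le d/4 .$$

There are at most $2n(4\tau+1)^n$ possible points $\mathbf e\pm\sigma\mathbf u_k$. By Hoeffding's inequality, there are $N=\mathrm{poly}(\ell)$ samples $\mathbf w_j$ such that
$$\Psi(\mathbf x)=\frac1N\sum_{j=1}^N\cos(2\pi\mathbf w_j^T\mathbf x)$$
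is within $\eta$ of $\psi$ at all these points. The same tail bound, applied to $\Lambda^*$, lets us take samples of polynomial bit length.

At these points $\rho\ge e^{-4\pi}$, so $\Psi$ approximates $\rho$ with relative error at most $1/(2n^2)$. Define
$$t(k)=\frac{\sigma}{4\pi}\ln\frac{\Psi(\mathbf y-\sigma\mathbf u_k)}{\Psi(\mathbf y+\sigma\mathbf u_k)} .$$
Since $\Psi$ is $\Lambda$-periodic, $\mathbf y$ may be replaced by $\mathbf e$ here. With $\rho$ in place of $\Psi$, the expression then equals $e(k)$. Hence $|t(k)-e(k)|\le\sigma/(2\pi n^2)$.

By 6), there is a nonsingular matrix $\mathbf U$ whose rows lie in $\Lambda^*$ and have Euclidean length at most $2n/d$. Then $\mathbf U\mathbf v$ is integral and $\|\mathbf U(\mathbf e-\mathbf t)\|<1/4$. Therefore
$$\mathbf v=\mathbf U^{-1}\lfloor\mathbf U(\mathbf y-\mathbf t)\rceil .$$
Polynomially many bits of precision suffice, and Proposition 1 completes the reconstruction. ∎

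### B. Realizing linear equations by $2\times2$ moduli

An *additive system* has integer unknowns $k_1,\dots,k_V$ and $E$ equations
$$k_a+k_b-k_c=\beta_t ,$$
indexed by distinct triples $t=(a,b,c)$. Indices may repeat within a triple. The right side $\boldsymbol\beta$ is an input and is not part of the system. The *distance* of the system is the least norm of a nonzero solution for $\boldsymbol\beta=\mathbf 0$, or $\infty$ if there is none.

**Lemma 2.** *Fix $D\ge2$. Let an additive system have distance greater than an integer $\Delta\ge4\tau$. Put $L=E+2V+1$ and $P=100L\Delta$. In time polynomial in $P$, one can construct $L$ moduli with entries at most $P^6$ in absolute value such that:*

*(i) $d>\Delta$;*

*(ii) if $\boldsymbol\beta$ has a solution $\mathbf k$ with $\|\mathbf k\|\le\tau$, then $\mathbf k$ can be found from $\boldsymbol\beta$ with probability at least $1/2$, in time polynomial in $P$, with one call to any $\tau$-robust reconstruction.*

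*Proof:* First let $D=2$. Set $k_0=0$, and add the triples $(0,0,0)$, $(a,0,a)$, and $(0,a,a)$ for $1\le a\le V$, each with right side zero. Choose distinct primes $p_a,p'_a,p''_a\in[P,P^2]$ for $0\le a\le V$. For each triple $t=(a,b,c)$, let $\mathbf M_t$ be a Gauss-reduced basis of
$$\{(x,y)\in\mathbb Z^2:\ p_a\mid x,\quad p'_b\mid y,\quad p''_c\mid x+y\}.\tag{3}$$
This lattice has determinant at most $P^6$, and its nonzero vectors have length at least $P$. The angle of a reduced basis has sine at least $\sqrt3/2$. So the entries of $\mathbf M_t$ are at most $P^6$, and each row of $\mathbf M_t^{-1}$ has $\ell_1$ norm at most $2/P$.

(i) Let $\mathbf c_t=(x_t,y_t)$ be a consistent tuple of diameter at most $\Delta$. Subtract a constant so that $\mathbf c_{(0,0,0)}=\mathbf 0$. Triples with the same first index $a$ have values $x_t$ that are congruent modulo $p_a>\Delta$, hence equal. Call this value $X_a$. In the same way, $y_t=Y_b$ depends only on $b$, and $x_t+y_t=Z_c$ depends only on $c$, because $P>2\Delta$.

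The added triples give $X_0=Y_0=0$ and $X_a=Z_a=Y_a$. So $(X_a)$ is a homogeneous solution of norm at most $\Delta$. It must vanish, and the tuple vanishes with it.

(ii) The primes are distinct, so there is $\mathbf m_0=(x,y)$ such that, for all $a$,
$$x\equiv-k_a \bmod p_a,\qquad y\equiv-k_a\bmod p'_a,\qquad x+y\equiv-k_a\bmod p''_a .$$
Put $\triangle\mathbf r_t=(k_a,k_b)$. The three linear forms in (3), evaluated at $\mathbf m_0+\triangle\mathbf r_t$, have residues $0$, $0$, and $\beta_t$. Hence a vector $\mathbf b_t\equiv\mathbf m_0+\triangle\mathbf r_t\bmod\mathbf M_t$ can be computed from $\beta_t$ alone.

Choose $\mathbf s\in\mathbb Z^2$ uniformly modulo the product of all the primes, and set $\tilde{\mathbf r}_t=\langle\mathbf b_t+\mathbf s\rangle_{\mathbf M_t}$. Let $\mathbf m\in\mathcal A$ be congruent to $\mathbf m_0+\mathbf s$ modulo $\mathbf R$. We have a valid observation of $\mathbf m$ unless some $\mathbf r_t+\triangle\mathbf r_t$ leaves $\mathcal N(\mathbf M_t)$.

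Let $\boldsymbol\xi$ be a row of $\mathbf M_t^{-1}$. The fractional part of $\boldsymbol\xi\mathbf m$ is uniform on the multiples of $1/g$ in $[0,1)$, where $g$ is the least common denominator of $\boldsymbol\xi$. As $\boldsymbol\xi\ne\mathbf 0$, we have $1/g\le2/P$. The error moves this coordinate by at most $2\tau/P$, so it leaves $[0,1)$ with probability at most $4\tau/P$. The total failure probability is at most $8L\tau/P<1/2$.

On a valid observation, the reconstruction returns $\tilde{\mathbf m}$ with
$$\tilde{\mathbf r}_t-\tilde{\mathbf m}\equiv\triangle\mathbf r_t+(\mathbf m-\tilde{\mathbf m})\bmod\mathbf M_t .$$
The right side has norm at most $2\tau<P/2$, so reduction modulo $p_a$ reveals its first coordinate. Subtracting the value for $(0,0,0)$ from the value for $(a,0,a)$ gives $k_a$.

For $D>2$, use $\mathrm{diag}(\mathbf M_t,P\mathbf I_{D-2})$. The extra coordinates are constant in (i), and their remainders and errors are set to zero in (ii). ∎

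**Example 1.** Take the triples $(0,0,0)$, $(1,0,1)$, $(0,1,1)$, $(1,1,0)$ and the primes $(p_0,p_1,p'_0,p'_1,p''_0,p''_1)=(11,13,17,19,23,29)$. The lattices (3) are generated by
$$\begin{pmatrix}253&121\\0&17\end{pmatrix},\quad\begin{pmatrix}377&273\\0&17\end{pmatrix},\quad\begin{pmatrix}319&242\\0&19\end{pmatrix},\quad\begin{pmatrix}299&234\\0&19\end{pmatrix}.$$
Any two share exactly one prime. Each pairwise gcld lattice therefore contains $(1,0)$, $(0,1)$, or $(1,-1)$, and (1) reads $\tau<1/4$. For a consistent tuple of diameter at most $10$, the proof of (i) gives $2X_1=0$, so the tuple is constant. Thus $d\ge11$, and a $2$-robust reconstruction exists. ∎

### C. Encoding a computation in a system of large distance

A *formula* has Boolean variables $w_0,\dots,w_\nu$, with $\nu\ge2$, and at most $2\nu$ constraints. Each constraint involves at most three variables, and each variable occurs in some constraint. A set $O$ of the variables is declared *visible*. The formula is *$S$-independent* if, for any set of at most $S$ satisfying assignments $w$, the vectors $(1,w_O)$ are linearly independent over $\mathbb Q$.

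An additive system *encodes the formula with bound $\tau$* if the following holds for each satisfying $w$. A right side can be computed in polynomial time from $w_O$ alone, and it has a solution of norm at most $\tau$ that contains $w$ in fixed positions.

The equation $x=\beta$ can be written as $x+x-x=\beta$. In particular, a zero variable is available. So equalities, sums, differences, and doublings can all be expressed in an additive system.

**Lemma 3.** *Fix an integer $\gamma\ge4$ and put $S=2\gamma$. From an $S$-independent formula, one can construct in polynomial time an additive system of distance greater than $\gamma$ that encodes it with bound $1$.*

*Proof:* For each set $J$ of at most $S(S+1)$ variables and each $U\subseteq\{0,1\}^J$, introduce an unknown $z_J(U)$. Impose the following equations.

- Each $z_J$ is additive on disjoint sets, so it is a signed measure.
- If $J\subset J'$, then $z_J$ is the marginal of $z_{J'}$.
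- $z_J$ vanishes at every point that violates a constraint whose variables lie in $J$.
- The total mass is $\beta_*$, and $z_{\{i\}}(\{1\})=\beta_i$ for $i\in O$.

For $\boldsymbol\beta=(1,w_O)$, the point masses at the restrictions of $w$ form a solution with entries $0$ and $1$.

Now take a homogeneous solution of norm at most $\gamma$. The positive and negative parts of each $z_J$ have mass at most $\gamma$, so $z_J$ has at most $S$ support points. The support size cannot decrease when $J$ grows. Start with $J=\emptyset$, and add at most $S$ variables whenever this enlarges the support. After at most $S$ steps, we have $|J|\le S^2$, and $z_{J\cup J'}$ has the same support size as $z_J$ whenever $|J'|\le S$.

Each support point $x$ of $z_J$ has at least one extension in the support of $z_{J\cup J'}$. By counting, it has exactly one, of the same weight, and there are no other support points. Taking $J'$ to be each single variable extends $x$ to a full assignment $w^x$. By the marginal equations, the extension to any such $J\cup J'$ agrees with $w^x$. Taking $J'$ to be the variables of a constraint shows that $w^x$ satisfies it.

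The homogeneous equations now give $\sum_xz_J(\{x\})(1,w^x_O)=\mathbf 0$. By $S$-independence, $z_J=0$. Hence $z_{J'}=0$ whenever $|J'|\le S$. Finally, in a nonzero table with at most $S$ support points, at most $S-1$ variables separate one point from the others. The marginal on those variables would be nonzero. So all tables vanish. ∎

The size of this system is polynomial only for constant $\gamma$. The next lemma gives a similar rigidity at a cost polynomial in $S$.

**Lemma 4.** *Let $S\ge2$, $h=\nu S^2$, and let $q\ge16h^4$ be prime. For each $a\in\mathbb F_q$, let $z_a:\mathbb F_q\to\mathbb Z$ satisfy $\|z_a\|_1\le S$. Suppose that for $0\le j\le h+S$ there is $\mu_j\in\mathbb F_q[X]$ with*
$$\deg\mu_j\le j\nu,\qquad \mu_j(a)=\sum_yz_a(y)y^j\quad\text{for all }a.\tag{4}$$
*Then there are at most $S$ distinct polynomials $Q_k$ of degree at most $\nu$, and integers $c_k$, such that $z_a=\sum_kc_k\delta_{Q_k(a)}$ for every $a$.*

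*Proof:* Let $r\le S$ be the largest support size of a table $z_a$. We may assume $r\ge1$. Call $a$ *good* if $z_a$ has $r$ support points. Define
$$F(X,Y)=\det\begin{pmatrix}\mu_0&\mu_1&\cdots&\mu_r\\ \vdots&&&\vdots\\ \mu_{r-1}&\mu_r&\cdots&\mu_{2r-1}\\ 1&Y&\cdots&Y^r\end{pmatrix}.$$
If $X$ has weight $1$ and $Y$ has weight $\nu$, then $F$ has weighted degree at most $\nu r^2\le h$.

The coefficient of $Y^r$ is $H=\det(\mu_{i+j})_{0\le i,j<r}$. At a point $a$, this Hankel matrix is $\mathbf V\,\mathrm{diag}(z_a(y))\mathbf V^T$, where $\mathbf V$ is the $r$-row Vandermonde matrix of the support. Nonzero weights remain nonzero modulo $q$. So $H(a)\ne0$ exactly when $a$ is good, and at least $q-h$ points are good.

If $a$ is good and $y$ is in the support, all rows defining $F(a,y)$ lie in the span of $r$ Vandermonde vectors. Therefore
$$F(a,Y)=H(a)\prod_{y\in\operatorname{supp}z_a}(Y-y)\quad\text{for good }a.\tag{5}$$

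*Step 1: The factors are linear in $Y$.* Suppose that an irreducible factor of $F$ has degree at least two in $Y$. Its leading coefficient divides $H$. By (5), it has at least $2(q-h)$ zeros. By 7), it has at most $5q/4+1$, a contradiction.

So the factors involving $Y$ are $V_kY-U_k$ for $1\le k\le r$, where $U_k,V_k\in\mathbb F_q[X]$ are coprime and have degree at most $h$. At a good $a$, the values $y_k=U_k(a)/V_k(a)$ are the $r$ distinct support points.

*Step 2: The roots are polynomials.* Fix $k$ and write
$$F_k=\frac{F}{V_kY-U_k}=\sum_{i<r}f_i(X)Y^i,\qquad N_j=\sum_{i<r}f_i\mu_{i+j}\quad(0\le j\le h+1).$$
Then $\deg N_j\le h+j\nu$. At a good $a$, the polynomial $F_k(a,Y)$ vanishes at all support points except $y_k$, where it is nonzero. Hence
$$N_j(a)=z_a(y_k)F_k(a,y_k)\,y_k^j,\qquad N_0(a)\ne0.\tag{6}$$
The polynomial $V_k^{h+1}N_{h+1}-U_k^{h+1}N_0$ vanishes at all good points and has degree at most $5h^2<q-h$. So it is zero.

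Thus $V_k^{h+1}$ divides $N_0$, which is nonzero of degree at most $h$. It follows that $V_k$ is constant, and $Q_k=U_k/V_k$ is a polynomial. The same identity gives $(h+1)\deg Q_k\le h+(h+1)\nu$, so $\deg Q_k\le\nu$.

*Step 3: The weights are constant.* At good points, $z_a(Q_k(a))$ takes at most $2S$ values. Some value $c_k$ occurs at least $(q-h)/(2S)>h$ times. The polynomial $N_0-c_kF_k(X,Q_k(X))$ has degree at most $h$, so it is zero by (6). Using (6) again and $2S<q$, we get $z_a(Q_k(a))=c_k$ at every good point. In particular, $\sum_k|c_k|\le S$.

*Step 4: The remaining points.* For $j<2S$, the identity $\mu_j=\sum_kc_kQ_k^j$ holds at all good points, hence identically. For any $a$, the function $z_a-\sum_kc_k\delta_{Q_k(a)}$ thus has at most $2S$ support points, and its first $2S$ moments vanish. By the Vandermonde determinant, it is zero modulo $q$. Its entries are at most $2S<q$ in absolute value, so it is zero. ∎

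**Lemma 5.** *Let $T\ge4$ be an integer, $S=T^2$, and $h=\nu S^2$. From an $S$-independent formula, one can construct, in time polynomial in $h$, an integer $\tau$ and an additive system that encodes the formula with bound $\tau$ and has distance greater than $\tau T$. Moreover, $V+E=O(\nu h^{13}\log h)$, and both $\tau$ and $T$ are at most $2V$.*

*Proof:* Choose a prime $q\in[16h^4,32h^4]$, and identify the variable indices with $0,\dots,\nu\in\mathbb F_q$. An *array* is a family of integer unknowns $z_a(y)$, for $a,y\in\mathbb F_q$. Introduce one main array $z$, and one array $z^{C,b}$ for each constraint $C$ and each local assignment $b$ satisfying it.

Let $Z_C=\prod_{i\in C}(X-i)$, and let $I_{C,b}$ be the polynomial of degree less than $|C|$ that takes the values $b$ on the variables of $C$. Impose the following conditions.

(A) Every array satisfies (4). For each $j$, this amounts to at most $q$ homogeneous linear congruences modulo $q$.

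(B) For all $C$, $a$, and $y$,
$$z_a(y)=\sum_b\ \sum_{y':\,I_{C,b}(a)+Z_C(a)y'=y}z^{C,b}_a(y').$$

(C) $\sum_yz_0(y)=\beta_*$, and $z_i(1)=\beta_i$ for $i\in O$.

*Intended solutions.* Given a satisfying $w$, let $Q$ be the polynomial of degree at most $\nu$ with $Q(i)=w_i$. Put $z_a=\delta_{Q(a)}$. For each $C$ and $b=w_C$, write $Q=I_{C,b}+Z_CW$ and put $z_a^{C,b}=\delta_{W(a)}$. Set the other arrays to zero. This satisfies (A)–(C) with $\boldsymbol\beta=(1,w_O)$, and $z_i(1)=w_i$ for every variable $i$.

*Sparse homogeneous solutions vanish.* Suppose that $\boldsymbol\beta=\mathbf 0$ and that every table of every array has $\ell_1$ norm at most $S$. Lemma 4 represents the arrays by signed measures $\omega$ and $\omega^{C,b}$, each supported on at most $S$ polynomials of degree at most $\nu$.

Let $\omega_C$ be the sum over $b$ of the images of $\omega^{C,b}$ under $W\mapsto I_{C,b}+Z_CW$. By (B), $\omega$ and $\omega_C$ have the same image under evaluation at every $a$. Together they involve at most $9S$ polynomials of degree at most $\nu+3$. Since $\binom{9S}{2}(\nu+3)<q$, one value of $a$ separates them all. Thus $\omega=\omega_C$ for every $C$.

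Each $Q$ in the support of $\omega$ therefore gives a satisfying assignment $w^Q=(Q(0),\dots,Q(\nu))$. Distinct $Q$ give distinct assignments. By (C),
$$\sum_Q\omega(Q)\,(1,w^Q_O)=\mathbf 0,$$
so $\omega=0$ by $S$-independence. The map $(b,W)\mapsto I_{C,b}+Z_CW$ is injective, so every $\omega^{C,b}$ vanishes too.

*Conversion to an additive system.* Write each congruence as $\sum_vc_vz_v=qg$, with $0\le c_v<q$ and a new unknown $g$. Evaluate both sides by doublings and additions, with a new unknown for each intermediate result. Evaluate the sums in (B) and (C) in the same way. An intended array has at most $q$ nonzero entries, all equal to one. So all intended values lie in $[0,q^2]$.

Let $\tau$ be the power of two in $[q^2,2q^2)$. Let $\mathbf H$ consist of $q$ columns of a Sylvester–Hadamard matrix whose order lies in $[q,2q)$. For each table $z_a$ of each array, compute the entries of $\mathbf Hz_a$ by additions and subtractions, and multiply them by $\tau$ by doublings. All intended values are at most $\tau$ in absolute value.

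In a homogeneous solution of norm at most $\tau T$, every table has $\|\mathbf Hz_a\|\le T$. Integrality and the orthogonality of the columns give
$$\|z_a\|_1\le\|z_a\|_2^2\le T^2=S .$$
So all arrays vanish. Every other unknown is a homogeneous linear function of the arrays and vanishes as well.

The size is dominated by (A). There are $O(\nu)$ arrays, each with $O(hq)$ congruences, and each congruence needs $O(q^2\log q)$ operations. Finally, $V\ge q^2$. ∎

### D. The equivalence

**Theorem 2.** *Fix integers $D\ge2$ and $\gamma\ge4$. The following statements are equivalent.*

*(a) INV holds.*

*(b) The class of all $D\times D$ moduli with $\tau<d/4$ admits efficient reconstruction.*

*(c) The class of $D\times D$ moduli with entries at most $L^{20}$ in absolute value and $\tau<d/(4L^{1/100})$ admits efficient reconstruction.*

*(d) The class of $D\times D$ moduli with entries at most $L^{20}$ in absolute value, $d>\gamma$, and $\tau=1$ admits efficient reconstruction.*

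*Proof:* Lemma 1 shows that (a) implies (b), and (b) includes (c) and (d). For the converses, let a circuit of size $s$ compute an injective function $f$. By padding, we may assume that $s$ is large.

We first build an $S$-independent formula for any given $S$. Regard $y=f(x)$ as an element of $\mathbb F_{2^s}$, and extend the circuit to compute $y,y^2,\dots,y^{S-1}$. Use one variable for each input and gate, one constraint for each gate, and a trivial constraint for each input. Declare the bits of these powers visible. Then $\nu=O(Ss^2)$, satisfying assignments correspond bijectively to inputs $x$, and the visible bits are computable from $y$.

A rational dependence among at most $S$ of the vectors $(1,w_O)$ can be scaled to have integer coefficients $c_k$ that are not all even. Reducing modulo two gives
$$\sum_kc_ky_k^j=0\quad\text{in }\mathbb F_{2^s},\qquad0\le j<S .$$
The $y_k$ are distinct because $f$ is injective. This contradicts the Vandermonde determinant, so the formula is $S$-independent.

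Under (d), take $S=2\gamma$. Apply Lemma 3, and then Lemma 2 with $\Delta=\gamma$ and $\tau=1$.

Under (c), take $T=s^2$ and $S=T^2$. Apply Lemma 5, and then Lemma 2 with $\Delta=\tau T$. Here $\nu=O(T^3)$ and $h=O(T^7)$, so $L=O(T^{94}\log T)$. For large $s$,
$$\tau<d/T<d/(4L^{1/100}).$$

In both cases, $\Delta\le L^2$ for large $s$, and the entries are at most $(100L^3)^6\le L^{20}$. The moduli depend only on the circuit, and not on $y$. The assumed reconstruction therefore has a single circuit of size $\mathrm{poly}(s)$ that serves all $y$.

By Lemma 2(ii), we can recover $x$ from $f(x)$ with probability at least $1/2$. There are at most $2^s$ inputs, so some fixed list of $s+1$ random choices contains a successful one for every $x$. Try them all, and check each answer by evaluating $f$. This is an inverse circuit of polynomial size. ∎

*Remark:* The moduli are constructed from $f$ in deterministic polynomial time. Taking $f$ to be multiplication of ordered pairs of primes, as in 5), gives explicit $2\times2$ moduli for which a polynomial-size reconstruction as in (c) or (d) would factor products of two primes. The equivalence also shows that no assumption weaker than the failure of INV can rule out (b).

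**Corollary 1.** *Let $100<p\le\infty$. If BDD with precomputation in the $\ell_p$ norm, with relative radius $n^{1/p-1/100}$ in rank $n$, has polynomial-size circuits for all integer lattices, then INV holds.*

*Proof:* Use (2) for the $2\times2$ moduli constructed under (c). Then $\|\mathbf e\|_p\le2\tau n^{1/p}$, and the $\ell_p$ minimum distance of $\Lambda$ is at least $d/2>\tau T/2$. Since $n=O(T^{95})$, the ratio is at most $4n^{1/p}/T\le n^{1/p-1/100}<1/2$ for large $s$. So the BDD circuit returns $\mathbf v$. Proposition 1 turns it into a robust reconstruction, and the proof of Theorem 2 applies. ∎

**Corollary 2.** *Fix $D\ge2$ and $\gamma\ge4$. If a randomized polynomial-time algorithm, given the moduli as input, performs robust reconstruction for the class in (c) or the class in (d), then $\mathrm{NP}=\mathrm{RP}$.*

*Proof:* Take a circuit with at most one accepted input, and form its formula with the added constraint that it accepts. With $O=\emptyset$, this formula is $S$-independent for every $S$. The constructions above then find the accepted input, if there is one, with constant probability, and the answer can be checked. The Valiant–Vazirani theorem [17] gives the conclusion. ∎

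Case (c) of Corollary 2 is the MD-CRT counterpart of the $\ell_\infty$ result of [9].

## V. Diagonal and Scalar Moduli

Statement (d) depends on the moduli being non-diagonal. The lattices (3) impose congruences in three directions of the plane, and diagonal moduli have only two.

**Theorem 3.** *For diagonal moduli of any dimension and $\tau<d/4$, a $\tau$-robust reconstruction can be computed in time $2^{O(\tau)}\mathrm{poly}(\ell)$ without precomputation.*

*Proof:* It suffices to find errors of norm at most $\tau$ whose removal makes the remainders consistent. They differ from the true errors by a consistent tuple of diameter at most $4\tau$, which is constant. So they give $\mathbf v$ in (2).

Each coordinate is a separate problem with scalar moduli $M_i$. There, consistency is equivalent to
$$\tilde r_i-e_i\equiv\tilde r_j-e_j\bmod\gcd(M_i,M_j)\quad\text{for all }i,j.\tag{7}$$
Let $W=\mathrm{lcm}(1,\dots,4\tau)=2^{O(\tau)}$. For each residue $x$ modulo $W$, require that $\tilde r_i-e_i\equiv x\bmod\gcd(M_i,W)$. This implies (7) for all pairs whose gcd is at most $4\tau$.

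Join the other pairs by edges. Along an edge, $e_i$ determines at most one $e_j\in[-\tau,\tau]$. So each connected component is solved by trying $2\tau+1$ values at one vertex and checking all its conditions. The true errors show that some $x$ succeeds. ∎

With large errors, scalar moduli are as hard as matrix moduli. The construction below uses moduli of polynomial bit length, but not of polynomial magnitude.

**Theorem 4.** *For $D=1$, INV is equivalent to efficient reconstruction for all moduli with $\tau<d/4$. It is also equivalent to efficient reconstruction for all moduli with $\tau<d/(4L^{1/100})$.*

*Proof:* By Lemma 1, it suffices to derive INV from the last statement. Take the additive system used under (c) in Theorem 2, with bound $\tau$ and distance greater than $\tau T$. We replace Lemma 2 by a scalar construction.

Put $L=2V$. Rename $k_a$ as $\kappa_{2a-1}$, and add unknowns $\kappa_{2a}$ with equations $\kappa_{2a-1}+\kappa_{2a}=0$. Write the resulting system as $\mathbf A\boldsymbol\kappa=\boldsymbol\beta$, with $E'$ rows. Its distance is unchanged. Let $B=2^s$, which exceeds every fixed polynomial in $s$ for large $s$. Put $G=B^{E'+2}$ and
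$$g_j=G+\sum_{t=1}^{E'}A(t,j)B^t+\epsilon_j,\qquad M_j=g_jg_{j+1},$$
with indices taken modulo $L$. By 8), we can successively choose $0\le\epsilon_j\le\mathrm{poly}(s)$ so that the $g_j$ are pairwise coprime. Then $|g_j-G|\le G/B$. A tuple $(c_j)$ is consistent exactly when $g_j\mid c_j-c_{j-1}$ for all $j$.

Suppose that such a tuple has diameter at most $G\tau T/2$. Then the integers $\kappa_j=(c_j-c_{j-1})/g_j$ satisfy $|\kappa_j|\le\tau T$ and $\sum_jg_j\kappa_j=0$. Expand this sum in powers of $B$. All its coefficients are bounded by $\mathrm{poly}(s)<B$, so each of them vanishes. Thus $\mathbf A\boldsymbol\kappa=\mathbf 0$ and $\boldsymbol\kappa=\mathbf 0$. Hence $d>G\tau T/2$, and $\tau'=2G\tau$ satisfies
$$\tau'<4d/T<d/(4L^{1/100})$$
for large $s$.

For an intended solution $\boldsymbol\kappa$, use the errors $e_j=\sum_{i\le j}g_i\kappa_i$. Each partial sum of $\boldsymbol\kappa$ is zero or some $k_a$, so $|e_j|\le G\tau+L\tau G/B\le\tau'$. Also,
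$$e_L=\sum_t\beta_tB^t+\sum_i\epsilon_i\kappa_i .$$
The last sum has only polynomially many possible values. We try each, so we may treat $e_L$ as known.

Put $b_j=0$ for $j<L$. Choose $b_L$ with $b_L\equiv0\bmod g_L$ and $b_L\equiv e_L\bmod g_1$. Then $(b_j-e_j)$ is consistent. Add a common uniformly random shift modulo $\prod_jg_j$ to the $b_j$, and take remainders. This gives a valid observation with errors $e_j$, except with probability at most $\sum_j\tau'/M_j<1/2$.

Since $M_j>4\tau'$, reducing $\tilde r_j-\tilde m$ modulo $M_j$ reveals $e_j+m-\tilde m$. The differences of these values give $k_a=-(e_{2a}-e_{2a-1})/g_{2a}$. The last paragraph of the proof of Theorem 2 now yields an inverse circuit of polynomial size. ∎

## VI. Conclusion

In every fixed dimension, the existence of polynomial-size robust reconstructions for all moduli up to the uniqueness bound is equivalent to the existence of polynomial-size inverses for all injective circuits. If factoring has no polynomial-size circuits, then an efficient robust MD-CRT for general moduli must lose a polynomial factor in $L$ in the worst case, whatever is precomputed. A loss of $O(\sqrt{L\log L})$ always suffices, while a loss of $L^{1/100}$ then does not. For non-diagonal $2\times2$ moduli, the obstruction appears with errors of size one.

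We have not determined the exact exponent between $1/100$ and $1/2$. We also do not treat randomly chosen moduli.

## References

[1] L. Xiao, H. Huo, and X.-G. Xia, "Robust multidimentional Chinese remainder theorem for integer vector reconstruction," arXiv:2311.11804, 2023.

[2] L. Xiao, X.-G. Xia, and Y.-P. Wang, "Exact and robust reconstructions of integer vectors based on multidimensional Chinese remainder theorem (MD-CRT)," arXiv:2002.00087, 2020.

[3] L. Xiao, X.-G. Xia, and W. Wang, "Multi-stage robust Chinese remainder theorem," arXiv:1303.3251, 2013.

[4] G. Guo and X.-G. Xia, "Robust multidimensional Chinese remainder theorem (MD-CRT) with non-diagonal moduli and multi-stage framework," arXiv:2604.00995, 2026.

[5] H. Xiao, Y. Huang, Y. Ye, and G. Xiao, "Robustness in Chinese remainder theorem," arXiv:1708.04089, 2017.

[6] G. Guo and X.-G. Xia, "Exact dynamic range–robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors," arXiv:2609.22615, 2026.

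[7] Y.-K. Liu, V. Lyubashevsky, and D. Micciancio, "On bounded distance decoding for general lattices," in *Proc. APPROX-RANDOM*, 2006.

[8] H. Bennett and C. Peikert, "Hardness of bounded distance decoding on lattices in $\ell_p$ norms," arXiv:2003.07903, 2020.

[9] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[10] D. Aharonov and O. Regev, "Lattice problems in NP ∩ coNP," *J. ACM*, vol. 52, 2005.

[11] C. Peikert, "Limits on the hardness of lattice problems in $\ell_p$ norms," *Comput. Complexity*, vol. 17, 2008.

[12] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[13] I. Dinur, "Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard," *Theoret. Comput. Sci.*, vol. 285, 2002.

[14] OpenAI, preprint on polynomial-factor hardness of the closest vector problem, 2026 (cited from memory, for the idea only).

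[15] Y. Aubry and M. Perret, "A Weil theorem for singular curves," in *Arithmetic, Geometry and Coding Theory*, de Gruyter, 1996.

[16] J. Grollmann and A. L. Selman, "Complexity measures for public-key cryptosystems," *SIAM J. Comput.*, vol. 17, 1988.

[17] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[18] M. Agrawal, N. Kayal, and N. Saxena, "PRIMES is in P," *Ann. of Math.*, vol. 160, 2004.

[19] H. Iwaniec, "On the problem of Jacobsthal," *Demonstratio Math.*, vol. 11, 1978.
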